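# Selective Inference for Moderated Effects in Adaptive Trials, Uniformly over Selection Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Bakshi, Dempsey and Panigrahi showed that a Gaussian pivot gives asymptotically valid confidence intervals conditional on the model chosen by a randomized lasso. Their theorem requires independent participants and effects of size $r_n/\sqrt n$ with $r_n=o(n^{1/6})$. We remove both restrictions without changing the selection rule. We first bound the error of their pivot for sequentially dependent data, with all matrices estimated. We then raise its critical value by an amount computed from the realized randomization. The resulting interval has asymptotic conditional coverage uniformly over all selection events, however rare. In stable designs, after an event whose log-probability is of order $-r^2$ with $r=o(\sqrt n)$, its length is of order at most $n^{-1/2}(1+r^3/\sqrt n)^{1/2}$. No valid interval has a smaller worst-case order. In particular, the exponent $1/6$ is sharp under dependence.

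## 1 Introduction

Mobile-health trials record many features that might moderate the effect of a repeated intervention. An analyst can use the lasso to choose a set $\widehat E$ of these features and then report an interval $\widehat C$ for each selected coefficient $\beta^{E\cdot j}$. Following Lee et al. (2016), the goal is

$$\mathbb P\big[\beta^{E\cdot j}\in\widehat C\mid \widehat E=E\big]\ge 1-\alpha. \tag{1}$$

Bakshi, Dempsey and Panigrahi (2024), hereafter BDP, add Gaussian noise to the lasso objective and use the pivot of Panigrahi et al. (2024). Their Theorem 4.2 builds on the rare-event theory of Panigrahi (2023) and gives (1) asymptotically for M-estimators.

That theorem has two restrictions. First, the terms of the objective must be i.i.d. This excludes trials whose randomization algorithm pools data across participants (Zhang et al., 2022), and trials that follow a few participants for a long time. Second, the scaled parameters must be $o(n^{1/6})$. This excludes fixed nonzero effects and limits how rare the selection can be.

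We describe a selection event by its *rarity* $r$, defined in Section 4. The log-probability of a model is of order $-r^2$. We describe a trial by a number $\delta_n$ that bounds the instability of the accumulated score variance. It equals $0$ for i.i.d. data and $1$ when no stability is assumed. Our results depend on

$$\varepsilon_n(r)=\delta_n r^2+\frac{r^3}{\sqrt n}. \tag{2}$$

1. For dependent data, the BDP pivot with estimated matrices is within $C\varepsilon_n(r)+o(1)$ of uniform (Theorem 4.3). Fixed nonzero effects are allowed.
2. A widened interval satisfies (1) asymptotically with **no restriction on $r$**. Its coverage is asymptotically exact when $\varepsilon_n(r)\to0$, and its length is $O_p(\{(1+\varepsilon_n(r))/n\}^{1/2})$ whenever $r=o(\sqrt n)$ (Theorem 4.4). The analyst need not know $r$.
3. The coverage error and the length are both of the best possible order (Theorem 4.5).

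Table 1 lists the closest work. Rare selections can be handled by changing the randomization, as in Tian and Taylor (2018) and, for top-$k$ selection, Bakshi et al. (2026). For Gaussian randomization, Perry et al. (2026) treat independent observations under local alternatives, and Rasines and Young (2023) require the selection probability to vanish slowly. Chen and Andrews (2023) study conditional inference in batched adaptive experiments, where the conditioning is on the design and the choice of target.

| | Randomization | Dependent data | Selection events |
|---|---|---|---|
| Tian and Taylor (2018) | heavier-tailed | no | rare events allowed |
| Bakshi et al. (2026) | exponential mechanism | no | all (top-$k$) |
| Perry et al. (2026) | Gaussian | no | probability bounded below |
| BDP | Gaussian | no | $r_n=o(n^{1/6})$ |
| This paper | Gaussian | yes | all |

*Table 1: Asymptotic conditional guarantees after randomized selection.*

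Our proofs use the conjugate change of measure for martingales of Grama and Haeusler (2000). Error terms of the form (2) are familiar from martingale tail expansions (Fan et al., 2013; Fan and Shao, 2024); see Fang et al. (2026) for multivariate results. The additional steps here are the control of the conditional law of the pivot, a lemma showing that the randomization reveals the rarity, and a lower bound for all interval procedures.

## 2 Preliminaries

**Notations and framework.** The observations $(X_i,Y_i)$, $i\le n$, are adapted to a filtration $\mathcal F_0\subset\dots\subset\mathcal F_n$ with $\mathcal F_0$ trivial. In BDP, $i$ indexes participants. In an adaptive trial, it indexes the decision points of all participants in calendar order. For an integrable random vector or matrix $A$, put

$$D_iA=\mathbb E[A\mid\mathcal F_i]-\mathbb E[A\mid\mathcal F_{i-1}].$$

The dimension $p$ is fixed. For a loss $\psi$ and $b\in\mathbb R^p$, let

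$$L_n(b)=\frac1n\sum_{i=1}^n\psi(X_ib;Y_i),\qquad L=\mathbb EL_n,\qquad G(b)=\sqrt n\,\nabla L_n(b),\qquad \widehat H(b)=\nabla^2L_n(b).$$

We write $g_i(b)$ and $h_i(b)$ for the gradient and Hessian of the $i$th summand. The subspace of vectors supported on $E$ is $\mathbb R^E$. We put $q=|E|$, denote the complement of $E$ by $E'$, and write $H_E$ for the columns of a matrix $H$ indexed by $E$. The $N(0,\Omega)$ density is $\phi_\Omega$, and $\bar\Phi=1-\Phi$.

The positive constants $c,C$, and those in $O(\cdot)$, depend only on $p$ and the constant $B\ge1$ below. A subscript $\alpha$ allows dependence on $\alpha$.

## 3 Two-step method under sequential dependence

### 3.1 Selection and post-selection target

The analyst draws $\omega\sim N(0,\Omega)$ independently of $\mathcal F_n$ and computes

$$\widehat\beta=\operatorname*{argmin}_b\big\{\sqrt n\,L_n(b)+\lambda\|b\|_1-\omega^\top b\big\}. \tag{3}$$

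If there is no minimizer, nothing is selected. Let $\widehat E$ be the support of $\widehat\beta$ and let $\widehat u=\sqrt n\,\widehat\beta$. The subgradient $\widehat S$ is defined by $G(\widehat\beta)+\lambda\widehat S=\omega$.

The target $\beta^E$ minimizes $L$ over $\mathbb R^E$. As in BDP, we assume that it exists and is unique. The refitted estimator $\widehat b^E$ minimizes $L_n$ over $\mathbb R^E$. Their $j$th coordinates are $\beta^{E\cdot j}$ and $\widehat b^{E\cdot j}$.

### 3.2 Regularity conditions

**Assumption 1 (Loss).** $L_n$ is convex, with $\|\widehat H(b)\|\le B$ and $\|\widehat H(b)-\widehat H(b')\|\le B\|b-b'\|$. The risk $L$ has a minimizer $\beta^*$ with $\|\beta^*\|\le B$ and $H:=\mathbb E\widehat H(\beta^*)\succeq I_p/B$. The number $\lambda$ and the eigenvalues of $\Omega$ lie in $[1/B,B]$.

**Assumption 2 (Influence of one step).** For $\|b\|\le2B$ and $i\le n$,

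$$\mathbb E\big[\exp\{n\|D_iG(b)\|^2/B^2\}\mid\mathcal F_{i-1}\big]\le2,\qquad \|D_i\widehat H(b)\|\le B/n.$$

Let $M=G(\beta^*)$, which has mean zero, and let $\langle M\rangle=\sum_i\mathbb E[D_iM\,D_iM^\top\mid\mathcal F_{i-1}]$. Fix a known sequence $\delta_n\in[0,1]$ such that either $\delta_n\to0$ or $\delta_n\equiv1$.

**Assumption 3 (Variance).** There are a nonrandom matrix $K$ and an estimator $\widehat K(b)$, both symmetric with eigenvalues in $[1/B,B]$, and an $\mathcal F_n$-measurable $\Delta$, such that

$$\|\langle M\rangle-K\|\le\Delta,\qquad \|\widehat K(b)-K\|\le\Delta+B\|b-\beta^*\|\quad\text{for all }b,$$

$$\mathbb P[\Delta>B\delta_n+x/\sqrt n]\le Be^{-x^2/B}\quad\text{for }0\le x\le\sqrt n.$$

Let $\mathcal P_n$ be the class of laws satisfying Assumptions 1–3. When $\delta_n\equiv1$, Assumption 3 follows from Assumption 2 with $K=\widehat K=I_p$, after enlarging $B$.

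**Proposition 3.1.** *Suppose Assumption 1 holds and $\|h_i(b)\|\le B$. Let $\widehat K(b)$ be $n^{-1}\sum_ig_i(b)g_i(b)^\top$ with its eigenvalues clipped to $[1/B,B]$. After enlarging $B$, Assumptions 2 and 3 hold in each of the following cases.*

*(a) The observations are i.i.d., $\mathbb E\exp\{\|g_1(\beta^*)\|^2/B^2\}\le2$, and $K=\operatorname{Cov}g_1(\beta^*)\succeq I_p/B$. Here $\delta_n=0$.*

*(b) The loss is quadratic, $\|X_i\|,\|Y_i\|\le B$, $\mathbb E[g_i(\beta^*)\mid\mathcal F_{i-1}]=0$, and $\sum_{l\ge i}\|D_ih_l\|\le B$. In addition, $\|\langle M\rangle-K\|$ obeys the tail bound in Assumption 3 for some $K$ as there, which is automatic if $\delta_n\equiv1$.*

**Remark 1.** Case (b) covers weighted and centered least squares (Boruvka et al., 2018) in adaptive trials. Suppose the treatment effect given the history is linear in the full feature vector $f_i$. The randomization probability and the outcome model may be computed from the pooled history, provided the weights and fitted values stay bounded. Then $g_i(\beta^*)$ is a martingale difference.

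Averaging $h_i$ over the current treatment gives $\tilde p_i(1-\tilde p_i)f_if_i^\top$, where $\tilde p_i$ is the reference probability. Thus the summability condition concerns only the moderators. It holds, for example, if they follow independent, exogenous, uniformly ergodic Markov chains.

**Remark 2.** BDP assume a uniform density-ratio approximation and a tail bound for Taylor remainders (their Assumptions 5 and 6). We assume neither. We use instead the convexity and Hessian bounds in Assumption 1, so the two sets of regularity conditions are not formally nested.

## 4 Selective inference

Proofs for Sections 3 and 4.1 are in Supplement A. Those for Section 4.2 are in Supplement B.

### 4.1 Main steps

#### Step 1: Conditioning event and its rarity

Let $\mathcal O=\{u\in\mathbb R^E:\operatorname{sign}u_E=S_E\}$. We consider three kinds of event $\mathcal C$. Each confines $\widehat u$ to a convex set $\mathcal U$.

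- **(C1)** $\{\widehat E=E\}$, with $\mathcal U=\mathbb R^E$.
- **(C2)** $\{\widehat E=E,\ \widehat S=S\}$, with $\mathcal U=\mathcal O$.
- **(C3)** $\{\widehat E=E,\ \widehat S=S,\ \widehat u\in u_0+\mathbb Rd\}$, with $\mathcal U=\mathcal O\cap(u_0+\mathbb Rd)$. Here $d\in\mathbb R^E$ is a nonrandom unit vector.

The event in BDP's theorem is of type (C3). With $u^*=\sqrt n\beta^*$, define the **rarity**

$$r=1+\operatorname{dist}(u^*,\mathcal U).$$

The proof of Lemma B.3 shows that $ce^{-Cr^2}\le\mathbb P[\widehat E=E]\le Ce^{-cr^2}$ for (C1) when $r\le c\sqrt n$. For (C1) and (C2) we have $r\le1+\|u^*\|$, so small effects imply small rarity. The converse fails: every $E$ containing the support of $\beta^*$ has $r=1$ in (C1).

For $u\in\mathcal O$, put

$$\omega(u)=G(u/\sqrt n)+\lambda S,\qquad F(u)=\phi_\Omega(\omega(u))\det\widehat H_{E,E}(u/\sqrt n).$$

The next statement is the change of variables of Tian Harris et al. (2016), without linearization.

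**Proposition 4.1.** *Given the data, $(\widehat u,\widehat S_{E'})$ has density $\lambda^{p-q}F(u)$ on $\{\widehat E=E,\widehat S_E=S_E\}$. Under (C2) or (C3), the conditional law of the data and $\widehat u$ is therefore proportional to*

$$d\nu=F(u)\,d\mathbb P\,du,\qquad u\in\mathcal U,$$

*where $du$ is Lebesgue measure on the affine hull of $\mathcal U$.*

We always use this version of the conditional law, and consider only events for which its normalizing constant is positive.

#### Step 2: Pivot

For positive definite $H,K$ and a unit vector $d\in\mathbb R^E$, define $a\in\mathbb R^E$ by $a_E=H_{E,E}^{-1}e_j$, and put

$$\sigma^2=a^\top Ka,\qquad w=Ka,\qquad \ell=Hd,\qquad J=\{t:\widehat u+td\in\mathcal O\}.$$

After centering its integration variables at their observed values, the BDP pivot takes the form

$$P(\beta)=\frac{\int_{-\infty}^0\int_J\phi\big(\{\sqrt n(\widehat b^{E\cdot j}-\beta)+x\}/\sigma\big)\,\phi_\Omega(\omega-wx/\sigma^2+\ell t)\,dt\,dx}{\int_{-\infty}^\infty\int_J\phi\big(\{\sqrt n(\widehat b^{E\cdot j}-\beta)+x\}/\sigma\big)\,\phi_\Omega(\omega-wx/\sigma^2+\ell t)\,dt\,dx}. \tag{4}$$

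We evaluate (4) with $\widehat H(\widehat\beta)$ and $\widehat K(\widehat\beta)$ in place of $H$ and $K$. If the Hessian is singular or the refit is undefined, we set $P\equiv1/2$.

The direction $d$ may be any nonrandom unit vector, and under (C3) it is the direction of the line. BDP choose

$$d\propto(H_E^\top\Omega^{-1}H_E)^{-1}H_E^\top\Omega^{-1}w. \tag{5}$$

Under (C1) and (C2) we also allow the plug-in estimate of (5), replaced by $e_j$ if it vanishes. In that case we assume that the population vector satisfies $\|H_E^\top\Omega^{-1}w\|\ge1/B$.

To analyze (4), define

$$v^2=\sigma^2+w^\top\Omega^{-1}w,\qquad \kappa^2=\ell^\top\Omega^{-1}\ell-\frac{(w^\top\Omega^{-1}\ell)^2}{v^2},\qquad \rho=\frac{w^\top\Omega^{-1}\ell}{v\kappa},$$

$$Z=\frac{\sqrt n(\widehat b^{E\cdot j}-\beta)-w^\top\Omega^{-1}\omega}{v},\qquad m=-\frac{\ell^\top\Omega^{-1}\omega}{\kappa}-\rho Z.$$

Let $T$ be an auxiliary $N(m,1)$ variable conditioned to lie in $\kappa J$. Let $\pi$ be the point of $\overline{\kappa J}$ nearest to $m$, and let $\Gamma=Z-\rho\pi$.

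**Proposition 4.2.** *Suppose the matrices used in (4) have eigenvalues in $[c,C]$. Then $v$ and $\kappa$ are bounded above and away from zero, $\rho$ is bounded, and:*

1. *$P(\beta)=\mathbb E_T\,\Phi(Z-\rho T)$.*
2. *$|T-\pi|$ is stochastically at most $|N(0,1)|$. If $m$ and the endpoints of $\kappa J$ each move by at most $h$, every quantile of $T$ moves by at most $h$.*
3. *$c|\Gamma|-C\le|\Phi^{-1}(P(\beta))|\le|\Gamma|+C$.*
4. *For $t\ge0$, the set $\{\beta:|\Phi^{-1}(P(\beta))|\le t\}$ is an interval of length at most $C(1+t)/\sqrt n$.*

#### Step 3: Critical value

Let $z=\Phi^{-1}(1-\alpha/2)$. The BDP interval is $\widehat C=\{\beta:|\Phi^{-1}(P(\beta))|\le z\}$. We propose

$$\widehat C^+=\Big\{\beta:\ |\Phi^{-1}(P(\beta))|\le z+C_0\sqrt{\varepsilon_n(1+\|\omega\|)}\Big\}. \tag{6}$$

The procedure *abstains*, meaning that $\widehat C^+=\mathbb R$, if $\|\omega\|>c_0\sqrt n$, if $\|\widehat\beta\|>2B$, or if $\widehat H(\widehat\beta)$ has an eigenvalue below $1/(2B)$.

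The known quantity $\|\omega\|$ stands in for the unknown $r$. Lemma B.4 justifies this: given a rare selection, with high probability either the randomization is at least of order $r$ or the procedure abstains.

### 4.2 Uniform asymptotic guarantees

**Theorem 4.3.** *Uniformly over $\mathcal P_n$, over $j\in E$, and over events $\mathcal C$ of types (C1)–(C3),*

$$\sup_{0\le t\le1}\Big|\mathbb P\big[P(\beta^{E\cdot j})\le t\mid\mathcal C\big]-t\Big|\le C\varepsilon_n(r)+o(1).$$

With $\delta_n=0$ and $r=o(n^{1/6})$, this gives the conclusion of BDP for dependent data and estimated matrices. Our main result removes the growth condition.

**Theorem 4.4.** *Fix $\alpha\in(0,1)$. There are constants $C_0,c_0$, depending only on $p,B,\alpha$, such that the following hold.*

*(a) With the infimum over all laws in $\mathcal P_n$, all $j\in E$, and all events of types (C1)–(C3),*

$$\liminf_{n\to\infty}\ \inf\ \mathbb P\big[\beta^{E\cdot j}\in\widehat C^+\mid\mathcal C\big]\ge1-\alpha.$$

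*(b) Along any sequence with $r=o(\sqrt n)$, the conditional probability of abstaining tends to zero, and conditionally on $\mathcal C$,*

$$|\widehat C^+|=O_p\Big(\sqrt{\{1+\varepsilon_n(r)\}/n}\Big).$$

*(c) Along any sequence with $\varepsilon_n(r)\to0$, the critical value in (6) tends to $z$ in conditional probability, and the coverage tends to $1-\alpha$.*

The next theorem shows that these orders cannot be improved. It uses known matrices and the coarsest conditioning event.

**Theorem 4.5.** *Let $p=2$, $\lambda=1$, $\Omega=I_2$, $B\ge10$ and $E=\{1\}$. Let $n$ be even, and let $r\to\infty$ with $r=o(\sqrt n)$. Let $\mathcal Q_n\subset\mathcal P_n$ consist of the least-squares problems with $\widehat H=K=\widehat K=I_2$ in which $\{\widehat E=E\}$ has rarity $r$.*

*(a) For some laws in $\mathcal Q_n$,*

$$\mathbb P\big[\beta^{E\cdot1}\in\widehat C\mid\widehat E=E\big]\le\frac{1-\alpha}{1+c_\alpha(e^{c\varepsilon_n(r)}-1)}+o(1).$$

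*(b) Suppose $\alpha<1/2$ and $\varepsilon_n(r)\to\infty$. Consider any interval, computed from the data and $\omega$, whose coverage given $\widehat E=E$ is at least $1-\alpha-o(1)$ uniformly over $\mathcal Q_n$. For some laws in $\mathcal Q_n$, its length is at least $c\sqrt{\varepsilon_n(r)/n}$ with conditional probability at least $1-2\alpha-o(1)$.*

For $\delta_n=0$, the coverage of $\widehat C$ can therefore fail at $r\asymp n^{1/6}$ and tend to zero beyond that order. Beyond that order, no uniformly valid interval has length $O_p(n^{-1/2})$.

## 5 Discussion

The lower bound shows why dependence matters. Early outcomes can affect the skewness of later outcomes without affecting their means or variances. A rare selection strongly favors one skewness. Conditioning on it therefore reweights the early outcomes, in an unknown way, by a factor as large as $\exp(cr^3/\sqrt n)$. This construction does not apply to i.i.d. data, and we do not claim that $1/6$ is the best exponent in that smaller class.

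Our results keep $p$ fixed and $\lambda,\Omega$ nonrandom. The widened interval requires $B$ and $\delta_n$, and we have not optimized $C_0$ or $c_0$. Calibrating them for a particular trial is left open.

## References

- Bakshi, S., Dempsey, W. and Panigrahi, S. (2024). Selective inference for time-varying moderated effects. arXiv:2411.15908.
- Bakshi, S., Gao, L., Gao, Z. and Panigrahi, S. (2026). Flexible inference for winners with conditional validity. arXiv:2607.18545.
- Boruvka, A., Almirall, D., Witkiewitz, K. and Murphy, S. (2018). Assessing time-varying causal effect moderation in mobile health. *J. Amer. Statist. Assoc.* 113.
- Chen, J. and Andrews, I. (2023). Optimal conditional inference in adaptive experiments. arXiv:2309.12162.
- Fan, X., Grama, I. and Liu, Q. (2013). Cramér large deviation expansions for martingales under Bernstein's condition. arXiv:1210.2198.
- Fan, X. and Shao, Q.-M. (2024). Cramér's moderate deviations for martingales with applications. arXiv:2204.02562.
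- Fang, X., Koike, Y. and Su, Z.-Y. (2026). Martingale central limit theorems in $p$-Wasserstein distance. arXiv:2609.11557.
- Grama, I. and Haeusler, E. (2000). Large deviations for martingales via Cramér's method. *Stochastic Process. Appl.* 85.
- Hall, P. and Heyde, C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.
- Kivaranovic, D. and Leeb, H. (2024). A (tight) upper bound for the length of confidence intervals with conditional coverage. arXiv:2007.12448.
- Lee, J., Sun, D., Sun, Y. and Taylor, J. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* 44.
- Panigrahi, S. (2023). Carving model-free inference. *Ann. Statist.* 51.
- Panigrahi, S., Fry, K. and Taylor, J. (2024). Exact selective inference with randomization. *Biometrika* 111.
- Perry, R., Panigrahi, S. and Witten, D. (2026). Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514.
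- Petrov, V. (1975). *Sums of Independent Random Variables.* Springer.
- Rasines, D. and Young, G. (2023). Splitting strategies for post-selection inference. *Biometrika* 110.
- Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.* 46.
- Tian Harris, X., Panigrahi, S., Markovic, J., Bi, N. and Taylor, J. (2016). Selective sampling after solving a convex problem. arXiv preprint.
- Zhang, K., Janson, L. and Murphy, S. (2022). Statistical inference after adaptive sampling for longitudinal data. arXiv:2202.07098.

---

# Supplementary Material

## A Proofs of results in Sections 3 and 4.1

**Proof of Proposition 3.1.** In case (a), with the natural filtration, $\sqrt nD_iG(b)=g_i(b)-\mathbb Eg_i(b)$ and $nD_i\widehat H(b)=h_i(b)-\mathbb Eh_i(b)$. Also $\|g_i(b)-g_i(\beta^*)\|\le B\|b-\beta^*\|$ and $\langle M\rangle=K$. In case (b),

$$nD_i\widehat H=\sum_{l\ge i}D_ih_l,\qquad \sqrt nD_iG(b)=g_i(\beta^*)+(nD_i\widehat H)(b-\beta^*).$$

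Assumption 2 follows in both cases.

Let $\widetilde K(b)$ be the unclipped estimator. The entries of $\widetilde K(\beta^*)-\langle M\rangle$ are averages of conditionally sub-exponential martingale differences. By Bernstein's inequality, the norm of this matrix exceeds $x/\sqrt n$ with probability at most $Ce^{-cx^2}$, for $x\le\sqrt n$. For $s=\|b-\beta^*\|\le1$,

$$\|\widetilde K(b)-\widetilde K(\beta^*)\|\le Bs\{1+\operatorname{tr}\widetilde K(\beta^*)\}+B^2s^2\le Cs+C\|\widetilde K(\beta^*)-K\|.$$

Clipping is a Frobenius projection onto a convex set containing $K$, so it preserves the resulting bound on $\|\widetilde K(b)-K\|$ up to a constant. For $s>1$ the required bound is trivial. ∎

**Proof of Proposition 4.1.** Fix the data. The minimizers in (3) form the subdifferential at $\omega$ of the convex conjugate of $\sqrt nL_n+\lambda\|\cdot\|_1$. For Lebesgue-almost every $\omega$, this set has at most one point. Hence almost every value of the $C^1$ map $(u,S_{E'})\mapsto\omega(u)$ on $\mathcal O\times[-1,1]^{E'}$ has at most one preimage. The Jacobian of the map is $\lambda^{p-q}\det\widehat H_{E,E}(u/\sqrt n)$. The area formula gives the density, and Fubini's theorem gives the conditional laws. ∎

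**Proof of Proposition 4.2.** Cauchy–Schwarz gives $\kappa^2\ge(\sigma^2/v^2)\,\ell^\top\Omega^{-1}\ell$, and the bounds on $v,\kappa,\rho$ follow. Completing the square shows that the integrand of (4) is proportional to

$$\phi(xv/\sigma^2+Z-\rho\kappa t)\,\phi(\kappa t-m).$$

This proves part 1.

On either side of $\pi$, the density of $|T-\pi|$ is the half-normal density times a nonincreasing function. This gives the stochastic bound. By likelihood-ratio ordering, each quantile of $T$ is nondecreasing in $m$ and in both endpoints. Shifting all three by $h$ shifts $T$ by $h$. Part 2 follows.

By part 1, $P=\Pr[\xi+\rho(T-\pi)\le\Gamma]$ for an independent standard normal $\xi$. By part 2, $\Pr[|\xi+\rho(T-\pi)|\ge|\Gamma|]\le Ce^{-c\Gamma^2}$, which gives the lower bound in part 3. Since $\Pr[|T-\pi|\le1]\ge1/2$,

$$\min(P,1-P)\ge\tfrac12\Phi(-|\Gamma|-|\rho|)\ge\Phi(-|\Gamma|-|\rho|-1).$$

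This gives the upper bound.

Finally, decrease $\beta$ so that $Z$ increases by $h$. Then $m$ changes by $-\rho h$. Both $\Gamma$ and, under the quantile coupling, $Z-\rho T$ increase by at least $h$. Thus $P$ is monotone, and $\Gamma$ changes at rate at least $\sqrt n/v$. Part 4 now follows from part 3. (For a sharp bound of this kind, see Kivaranovic and Leeb, 2024.) ∎

## B Asymptotic theory: proofs of results in Section 4.2

### B.1 Main results

Assumption 2 and the sub-Gaussian Azuma inequality, applied entrywise, give

$$\mathbb P\Big[\Big\|\sum_{l=k+1}^iD_lG(b)\Big\|+\sqrt n\Big\|\sum_{l=k+1}^iD_l\widehat H(b)\Big\|\ge x\ \Big|\ \mathcal F_k\Big]\le Ce^{-cx^2n/(i-k)} \tag{B.1}$$

for $k<i$, $x\ge0$ and $\|b\|\le2B$. Define

$$\mathcal G_x=\big\{\|M\|\le x,\ \ \|\widehat H(\beta^*)-H\|\le x/\sqrt n,\ \ \Delta\le B\delta_n+x/\sqrt n\big\}.$$

Then $\mathbb P(\mathcal G_x^c)\le Ce^{-cx^2}$ for $x\le\sqrt n$.

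We prove uniform statements by considering arbitrary sequences of laws and events. Lemmas B.2–B.4 are proved in Section B.2 and use nothing from this section beyond the preceding bounds.

**Conjugate measures.** For $\|\theta\|\le\sqrt n$, let

$$\Psi(\theta)=\sum_i\log\mathbb E[e^{\theta^\top D_iM}\mid\mathcal F_{i-1}],\qquad d\mathbb P_\theta=e^{\theta^\top M-\Psi(\theta)}d\mathbb P.$$

The conditional cumulant function of $\sqrt nD_iM$ has bounded third derivatives on the unit ball. Therefore

$$\begin{aligned}\Psi(\theta)&=\tfrac12\theta^\top\langle M\rangle\theta+O(\|\theta\|^3/\sqrt n),\\ \nabla\Psi(\theta)&=\langle M\rangle\theta+O(\|\theta\|^2/\sqrt n),\\ \nabla^2\Psi(\theta)&=\langle M\rangle+O(\|\theta\|/\sqrt n).\end{aligned} \tag{B.2}$$

Under the probability $\mathbb P_\theta$, the variable $M-\nabla\Psi(\theta)$ is the final value of a martingale. Its predictable variation is $\nabla^2\Psi(\theta)\preceq CI_p$, and its increments have conditional third absolute moments at most $Cn^{-3/2}$. Since $\Psi\ge0$ and $\mathbb Ee^{2\theta^\top M}\le e^{C\|\theta\|^2}$, every event $\mathcal A$ satisfies

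$$\mathbb P_\theta(\mathcal A)\le e^{C\|\theta\|^2}\,\mathbb P(\mathcal A)^{1/2}. \tag{B.3}$$

**A reference law.** Suppose $\delta_n\to0$, $r\le c_1\sqrt n$, and $\mathcal C$ is of type (C2) or (C3). Put

$$R=r+\min(\log n,\delta_n^{-1/4}),\qquad \eta=\delta_n+R/\sqrt n,\qquad \bar\varepsilon=R^2\eta.$$

Then $R\to\infty$ and $\bar\varepsilon\le4\varepsilon_n(r)+o(1)$. For small $c_1$ and large $n$, also $R\eta\le\sqrt{\bar\varepsilon}$. Define

$$y(u)=H(u-u^*)+\lambda S,\qquad \theta(u)=-(K+\Omega)^{-1}y(u),\qquad Q(u)=\tfrac12y(u)^\top(K+\Omega)^{-1}y(u),$$

$$W=M-K\theta(u),\qquad \Xi=\|W\|^2+Q(u)-\inf_{\mathcal U}Q.$$

Let $\mathcal N=\{u\in\mathcal U:\|u-u^*\|\le A_1R\}$ and $\mathcal G=\mathcal G_{A_2R}$. We choose first $A_1$ large, then $A_2\ge A_1$ large, and finally $c_1$ small. Let $\mu$ be the probability on $\mathcal U$ with density proportional to $e^{-Q}$. Let $\nu_0$ be the probability on $\mathcal G\times\mathcal N$ proportional to

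$$e^{-Q(u)}\,\phi_\Omega(W)\,d\mathbb P_{\theta(u)}\,du.$$

**An ideal pivot.** From now on $P$ and its ingredients are evaluated at $\beta=\beta^{E\cdot j}$ and $\widehat u=u$. Define $P^\circ$ by (4), using the population matrices and direction, and replacing $\sqrt n(\widehat b^{E\cdot j}-\beta)$ by $-a^{\circ\top}M$ and $\omega$ by $M+y(u)$. A circle marks its ingredients. Since $M+y=W-\Omega\theta$ and $\nabla Q=-H\theta$,

$$Z^\circ=-\frac{a^{\circ\top}(I_p+K\Omega^{-1})W}{v^\circ},\qquad m^\circ=-\frac{d^{\circ\top}\nabla Q(u)+\ell^{\circ\top}\Omega^{-1}W}{\kappa^\circ}-\rho^\circ Z^\circ. \tag{B.4}$$

By Proposition 4.2, $P^\circ$ is Lipschitz in $W$, uniformly in $u$.

**Proposition B.1.** *In this setting, for large $n$:*

1. *The conditional probability of $\mathcal G\times\mathcal N$, the number $\mu(\mathcal N)$, and $\inf_{u\in\mathcal N}\mathbb P_{\theta(u)}(\mathcal G)$ are all $1-o(1)$.*
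2. *The conditional law, further conditioned on $\mathcal G\times\mathcal N$, has density $e^{O(\bar\varepsilon)}$ with respect to $\nu_0$.*
3. *$\mathbb E_{\nu_0}e^{c\Xi}\le Ce^{C\bar\varepsilon}$.*
4. *On $\mathcal G\times\mathcal N$, the differences $Z-Z^\circ$ and $m-m^\circ$ are $O(R\eta)$, and $\rho-\rho^\circ$, $\kappa-\kappa^\circ$ and $d-d^\circ$ are $O(\eta)$. Moreover,*
$$|\Gamma|+|\pi|+|\pi^\circ|\le C(\sqrt\Xi+\sqrt{\bar\varepsilon}).$$

*Proof.* **Part 1.** The first assertion is Lemma B.3. The third follows from (B.3) when $A_2$ is large relative to $A_1$.

For the second, put $\widetilde Q=Q-\inf_{\mathcal U}Q$ and let $u_1$ minimize $Q$ on $\overline{\mathcal U}$. Convexity gives $\widetilde Q((u+u_1)/2)\le\widetilde Q(u)/2$. Hence

$$\int_{\mathcal U}e^{-\widetilde Q/2}\le2^p\int_{\mathcal U}e^{-\widetilde Q}. \tag{B.5}$$

Since $\inf_{\mathcal U}Q\le Cr^2$, we have $\widetilde Q\ge R^2$ outside $\mathcal N$ when $A_1$ is large. Thus $\mu(\mathcal N^c)\le2^pe^{-R^2/2}$.

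**Part 2.** On $\mathcal G\times\mathcal N$, Lemma B.2 gives

$$F(u)=\phi_\Omega(M+y(u))\det(H_{E,E})\,e^{O(R^3/\sqrt n)}.$$

Expanding the square in $M+y=W-\Omega\theta$ gives

$$\phi_\Omega(M+y)=e^{-Q(u)}\,\phi_\Omega(W)\,e^{\theta^\top M-\theta^\top K\theta/2}.$$

By (B.2), $\Psi(\theta)=\theta^\top K\theta/2+O(R^2\eta)$ on $\mathcal G$. Part 2 follows from Proposition 4.1.

**Part 3.** Again by (B.2), on $\mathcal G$,

$$W=M-\nabla\Psi(\theta)+O(R\eta),\qquad \nabla^2\Psi(\theta)=K+O(\eta). \tag{B.6}$$

By Chebyshev's inequality and part 1, with $\mathbb P_\theta$-probability at least $1/2$ the event $\mathcal G$ holds and $\|W\|\le C(1+R\eta)$. So the normalizing constant of $\nu_0$ is at least $ce^{-C\bar\varepsilon}\int_{\mathcal U}e^{-Q}$. For small $c\le1/2$, the function $e^{c\|W\|^2}\phi_\Omega(W)$ is bounded. Now apply (B.5).

**Part 4.** The quantities $a,w,\ell,v,\kappa,\rho$ and the direction (5) are Lipschitz in the two matrices near $(H,K)$. The stated differences therefore follow from Lemma B.2. By (B.4) and $\|\nabla Q(u)\|\le CR$,

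$$|Z|+\big|m+d^\top\nabla Q(u)/\kappa\big|\le C(\|W\|+R\eta).$$

Let $t_*$ minimize $Q(u+td)$ over $\overline J$. It is the projection onto $\overline J$ of $-d^\top\nabla Q(u)/(d^\top\nabla^2Q\,d)$. Since $0\in J$ and $u+t_*d\in\overline{\mathcal U}$, strong convexity gives

$$ct_*^2\le Q(u)-Q(u+t_*d)\le\Xi.$$

Projection onto an interval containing $0$ is 1-Lipschitz and satisfies $|\operatorname{proj}(st)|\le\max(1,s)|\operatorname{proj}(t)|$ for $s>0$. Hence $|\pi|\le C(|t_*|+\|W\|+R\eta)$. The same argument applies to $\pi^\circ$, and $\Gamma=Z-\rho\pi$. ∎

**Proof of Theorem 4.3.** We may assume $\varepsilon_n(r)\le1$. Then $\delta_n\to0$, $\bar\varepsilon\le C$, and $\tau:=R\eta\le C/R\to0$. Consider first (C2) and (C3). By Proposition B.1, the conditional law is within $C\varepsilon_n(r)+o(1)$ of $\nu_0$ in total variation. It suffices to show that $P$ is asymptotically uniform under $\nu_0$.

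*The ideal pivot is asymptotically uniform.* A martingale array whose predictable variation converges in probability to a constant, and which satisfies the conditional Lindeberg condition, is asymptotically normal (Hall and Heyde, 1980, Corollary 3.1). Apply this to linear combinations in (B.6), along subsequences on which $K$ converges. It shows that the bounded-Lipschitz distance between the $\mathbb P_{\theta(u)}$-law of $W$ and $N(0,K)$ tends to zero, uniformly in $u\in\mathcal N$.

For Lipschitz $h$ on $[0,1]$, the function $W\mapsto h(P^\circ)\phi_\Omega(W)$ is bounded and Lipschitz, uniformly in $u$. Also $\int\phi_\Omega\phi_K\ge c$. By Proposition B.1(1), $\mathbb E_{\nu_0}h(P^\circ)$ thus differs by $o(1)$ from its value under the density on $\mathbb R^p\times\mathcal U$ proportional to

$$e^{-Q(u)}\phi_\Omega(W)\phi_K(W)=\phi_K(M)\,\phi_\Omega(M+y(u)).$$

Under this density, condition on the plane $\{(M-w^\circ x/\sigma^{\circ2},\,u+td^\circ):x,t\in\mathbb R\}$. Along it, $-a^{\circ\top}M$ increases by $x$, and the density of $(x,t)$ is proportional to the integrand defining $P^\circ$. So $P^\circ$ is a conditional probability integral transform and is exactly uniform under this density.

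*The two pivots agree asymptotically.* Put $\Lambda=\tau^{-1/4}\to\infty$. By Proposition B.1(3,4), $\pi$ and $\pi^\circ$ are bounded in $\nu_0$-probability. By Proposition 4.2(2), intersecting both truncation intervals with $[-\Lambda,\Lambda]$ changes each pivot by $o_p(1)$. If $d$ is nonrandom, the endpoints of the two clipped intervals differ by $O(\eta\Lambda)=o(1)$.

Suppose instead that $d$ is estimated, so $\mathcal U=\mathcal O$. For $k\in E$, translate the slab $\{u\in\mathcal N:|u_k|<1/(R\Lambda)\}$ by $iS_ke_k/(R\Lambda)$, for $0\le i<\lfloor\Lambda\rfloor$. The translates are disjoint and lie in $\mathcal O$. Each translation changes $Q$ by at most $C$, because $\|\nabla Q\|\le CR$ there. The slab therefore has $\mu$-measure at most $C/\Lambda$. By the normal approximation above, the $u$-marginal of $\nu_0$ has bounded density with respect to $\mu$. Hence $\min_{k\in E}|u_k|\ge1/(R\Lambda)$ with probability tending to one.

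The reciprocal of the upper endpoint of $\kappa J$ is

$$\max_{k\in E}\frac{(-S_kd_k)_+}{\kappa|u_k|},$$

and the lower endpoint has a similar formula. The reciprocals for the two pivots differ by $O(\tau\Lambda)$. The clipped endpoints then differ by $O(\tau\Lambda^3)=o(1)$.

In both cases, the quantile coupling and Proposition B.1(4) give $P-P^\circ=o_p(1)$. This proves the theorem for (C2) and (C3).

An event (C1) is a mixture of events (C2). By Lemma B.3, with conditional probability $1-o(1)$ the component that occurs has rarity at most $CR$. Averaging completes the proof. ∎

**Remark 3.** BDP use the population matrices at $\beta^E$, and replace $\omega$ by its linearization around $\widehat b^E$. In the setting of Proposition 3.1(a), Lemma B.2 shows that these changes are $O(R/\sqrt n)$ and $O(R^2/\sqrt n)$ respectively on $\mathcal G\times\mathcal N$. Proposition B.1(4) is unaffected, so Theorem 4.3 also holds for their original pivot.

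**Proof of Theorem 4.4.** If $r=o(\sqrt n)$, Lemmas B.2 and B.3 show that $\|\omega\|=O_p(r)$. They also show that, with probability tending to one, the refit exists and the procedure does not abstain. Part (b) follows from Proposition 4.2(4), and part (c) from Theorem 4.3.

For part (a), it suffices by averaging to treat (C2) and (C3). Every $u\in\mathcal U$ has $\|u-u^*\|\ge r-1$. Integrating Lemma B.4 over $u$ therefore gives

$$\mathbb P\big[\text{no abstention and }1+\|\omega\|<c_2r\mid\mathcal C\big]\le Ce^{-cr^2}. \tag{B.7}$$

Take $c_1$ small, depending also on $\alpha$, and set $c_0=c_1c_2/2$. Every sequence has a subsequence in one of three cases.

*Case 1: $r>c_1\sqrt n$.* By (B.7), the procedure abstains with probability tending to one.

*Case 2: $r\le c_1\sqrt n$ and $\delta_n\equiv1$.* Apply Lemmas B.2 and B.3 with $x=C_\alpha r$. With probability at least $1-\alpha/2$, we have $\widehat H(\widehat\beta)\succeq I_p/(2B)$ and $|Z|+|m|\le C_\alpha r$. Since $|\pi|\le|m|$, Proposition 4.2(3) then gives $|\Phi^{-1}(P)|\le C_\alpha r$.

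With probability at least $1-\alpha/2$, either the procedure abstains or $1+\|\omega\|\ge c_\alpha r$. This follows from (B.7) for large $r$ and is trivial for bounded $r$. A large $C_0$ gives coverage at least $1-\alpha$.

*Case 3: $r\le c_1\sqrt n$, $\delta_n\to0$, and $\varepsilon_n(r)\to\varepsilon_\infty\in[0,\infty]$.* If $\varepsilon_\infty=0$, apply Theorem 4.3. Otherwise $r\to\infty$. By (B.7), with probability tending to one, either the procedure abstains or its critical value is at least

$$z+c_2^{3/2}C_0\sqrt{\varepsilon_n(r)}.$$

With $C$ from Theorem 4.3, choose $\varepsilon_0>0$ so that $2\bar\Phi(z+\sqrt t)+2Ct\le\alpha$ for $0\le t\le\varepsilon_0$. This is possible because the first term falls below $\alpha$ by an amount of order $\sqrt t$. If $\varepsilon_\infty\le\varepsilon_0$, Theorem 4.3 gives the claim once $c_2^{3/2}C_0\ge1$.

If $\varepsilon_\infty>\varepsilon_0$, use Proposition B.1(1–3) and Markov's inequality. They give $\Xi\le C_\alpha(1+\bar\varepsilon)$ with conditional probability at least $1-\alpha-o(1)$. By Propositions B.1(4) and 4.2(3), with such probability

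$$|\Phi^{-1}(P)|\le C_\alpha\{1+\sqrt{\varepsilon_n(r)}\}\le C_\alpha(1+\varepsilon_0^{-1/2})\sqrt{\varepsilon_n(r)}.$$

A large $C_0$ again suffices. None of the constants depends on the subsequence. ∎

**Proof of Theorem 4.5.** *Construction.* Let $X_i=(\sqrt2,0)$ for $i\le n/2$ and $X_i=(0,\sqrt2)$ afterwards. The two features thus indicate two phases of a trial. Let $Y_i=X_i\beta^*+\xi_i$, with $\sqrt n\beta_2^*=1-r$, and use the loss $(Y_i-X_ib)^2/2$.

The first-phase errors are i.i.d. $N(0,1)$. Hence $\zeta:=\sqrt n\,\widehat b^{E\cdot1}\sim N(\sqrt n\beta_1^*,1)$. At the end of that phase a switch is set, possibly at random, using $\zeta$. We include it in $\mathcal F_{n/2}$. If it is off, the second-phase errors are i.i.d. $N(0,1)$. If it is on, they are i.i.d. with the following law:

- if $\delta_n\le r/\sqrt n$, the value $2$ with probability $1/5$ and $-1/2$ otherwise;
- if $\delta_n>r/\sqrt n$, the law $N(0,1+\delta_n)$.

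The two-point law has mean $0$, variance $1$ and third moment $3/2$. For every switching rule, $\|\langle M\rangle-I_2\|\le\delta_n$. So for $|\beta_1^*|\le1$ and large $n$, the law belongs to $\mathcal Q_n$, and $\beta^{E\cdot1}=\beta_1^*$.

The lasso reduces to soft thresholding. With $U=\sqrt{2/n}\sum_{i>n/2}\xi_i+\omega_2$,

$$\{\widehat E=\{1\}\}=\{|\zeta+\omega_1|>1\}\cap\{r-2\le U\le r\}.$$

Let $\pi_{\rm on}$ and $\pi_{\rm off}$ be the probabilities of the second event given the switch, and let $\Lambda=\pi_{\rm on}/\pi_{\rm off}$. We claim that

$$\log\Lambda\ge c_3\,\varepsilon_n(r)-o(1). \tag{B.8}$$

In the Gaussian case, the ratio of the two densities of $U$ on $[r-2,r]$ is at least $\exp\{\delta_n(r-2)^2/12-\delta_n/4\}$, which gives (B.8).

In the two-point case we use Cramér's theorem (Petrov, 1975, Chapter VIII). Consider a standardized sum of $N$ i.i.d. variables with an exponential moment and skewness $\gamma$. For $0\le x=o(\sqrt N)$, its upper tail at $x$ is

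$$\bar\Phi(x)\exp\{x^3N^{-1/2}\chi(x/\sqrt N)\}\,(1+o(1)),$$

where $\chi$ is analytic near $0$ and $\chi(0)=\gamma/6$. Writing $\omega_2$ as a normalized sum of Gaussians, $U/\sqrt2$ is such a sum, with $N=n/2$ and fixed $\gamma>0$. The exponent has derivative $O(x^2/\sqrt N)=o(x)$. Hence the tail of $U$ at $r$ is negligible relative to its tail at $r-2$, for either position of the switch. This proves (B.8).

*Part (a).* Take $\beta_1^*=0$. Integrating over $t$ in (4) shows that $P(0)$ is the distribution function, evaluated at $\zeta$, of the density proportional to $\phi(x)\bar\Phi(1-\widehat S_1x)$. It is therefore exactly uniform given $|\zeta+\omega_1|>1$. There is a constant $x_\alpha$ such that $\widehat C$ misses $0$ whenever $\zeta>x_\alpha$, for either sign.

Turn the switch on exactly when $\zeta>x_\alpha$. Put $c_\alpha=\mathbb P[\zeta>x_\alpha\mid|\zeta+\omega_1|>1]>0$. The conditional coverage is

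$$\frac{(1-\alpha)\pi_{\rm off}}{(1-c_\alpha)\pi_{\rm off}+c_\alpha\pi_{\rm on}}=\frac{1-\alpha}{1+c_\alpha(\Lambda-1)}.$$

Now apply (B.8).

*Part (b).* Let $h=\sqrt{c_3\varepsilon_n(r)}=o(\sqrt n)$. For $k=0,1$, define a law $\mathbb P_k$ by setting $\sqrt n\beta_1^*=kh$ and turning the switch on with probability

$$\min\{\phi(\zeta),\phi(\zeta-h)\}\big/\phi(\zeta-kh).$$

The statistic $\zeta$ is sufficient for the first phase. Hence the joint laws of the data and $\omega$ under $\mathbb P_0$ and $\mathbb P_1$ coincide on the event that the switch is on. Moreover, $\mathbb P[|\zeta+\omega_1|>1\mid\zeta]\ge2\bar\Phi(1)$, so

$$\mathbb P_k[\text{on},\widehat E=E]\ge4\bar\Phi(h/2)\bar\Phi(1)\,\pi_{\rm on},\qquad \mathbb P_k[\text{off},\widehat E=E]\le\pi_{\rm off}.$$

By (B.8), the ratio of these probabilities is at least $ce^{-h^2/4}e^{h^2}$, which tends to infinity. The two laws conditional on $\widehat E=E$ are thus within $o(1)$ in total variation. Under $\mathbb P_0$, a valid interval contains both $0$ and $h/\sqrt n$ with conditional probability at least $1-2\alpha-o(1)$. ∎

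### B.2 Supporting results

**Lemma B.2 (Expansions).** *Let $1\le x\le c\sqrt n$ and suppose $\mathcal G_x$ holds.*

*(a) If $u\in\mathcal O$ and $\|\omega(u)\|\le x$, then $\|u-u^*\|\le Cx$.*

*(b) If $u\in\mathcal O$ and $\|u-u^*\|\le x$, then $\widehat b^E$ exists and is unique, both $\widehat b^E$ and $\beta^E$ lie within $Cx/\sqrt n$ of $\beta^*$, and*

$$\widehat H(u/\sqrt n)=H+O(x/\sqrt n),\qquad \widehat K(u/\sqrt n)=K+O(\delta_n+x/\sqrt n),$$

$$\omega(u)=M+H(u-u^*)+\lambda S+O(x^2/\sqrt n),$$

$$\sqrt n(\widehat b^E-\beta^E)_E=-H_{E,E}^{-1}M_E+O(x^2/\sqrt n).$$

*Proof.* We have $\widehat H\succeq I_p/(2B)$ on the ball of radius $s_0=1/(4B^2)$ around $\beta^*$. For any $b$, put $s=\|b-\beta^*\|$. Integrating along the segment from $\beta^*$ to $b$ and using convexity gives

$$\|G(b)-M\|\ge\frac{\sqrt n\min(s,s_0)}{2B},$$

$$\frac{s\min(s,s_0)}{4B}-\frac{xs}{\sqrt n}\le L_n(b)-L_n(\beta^*)\le\frac{Bs^2}2+\frac{xs}{\sqrt n}.$$

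The first inequality gives (a).

In (b), the point $u/\sqrt n\in\mathbb R^E$ has excess loss at most $Cx^2/n$. So the minimum over $\mathbb R^E$ is attained within $Cx/\sqrt n$ of $\beta^*$, where $L_n$ is strictly convex. The same argument applies to $L$.

The two matrix bounds follow directly from the assumptions. On the ball of radius $Cx/\sqrt n$, Taylor's formula gives

$$G(b)=M+\sqrt nH(b-\beta^*)+O(x^2/\sqrt n),\qquad \sqrt n\nabla L(b)=\sqrt nH(b-\beta^*)+O(x^2/\sqrt n).$$

The first is the expansion of $\omega(u)$. Subtracting the equations $G_E(\widehat b^E)=0$ and $\sqrt n\nabla_EL(\beta^E)=0$ gives the last claim. ∎

**Lemma B.3 (Localization).** *Let $\mathcal C$ be of any of the three types, and let $Cr\le x\le c\sqrt n$. With conditional probability at least $1-Ce^{-cx^2}$, the event $\mathcal G_x$ holds, $\|\omega\|\le x$, and $\|\widehat u-u^*\|\le x$.*

*Proof.* Consider (C2) or (C3), and put $V=\min(1,\operatorname{vol}\mathcal U)$. The points of $\mathcal U$ within distance $1$ of the projection of $u^*$ onto $\overline{\mathcal U}$ have volume at least $cV$. For a large constant $C$, the event $\mathcal G_C$ has probability at least $1/2$. On it, these points satisfy $\|\omega(u)\|\le Cr$ and $\widehat H(u/\sqrt n)\succeq I_p/(2B)$. Hence $\nu$ has total mass at least $ce^{-Cr^2}V$.

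For every data set,

$$\int_{\mathcal U}e^{-\|\omega(u)\|^2/(4B)}\det\widehat H_{E,E}(u/\sqrt n)\,du\le CV. \tag{B.9}$$

The integrand is bounded, so it suffices to bound the integral by $C$.

- For (C2), substitute $\omega_E(u)$ for $u$. As the gradient of a convex function, this map is injective on the set where its Jacobian is nonzero.
- For (C3), use $\det\widehat H_{E,E}\le B^{q-1}d^\top\widehat Hd$. Then substitute the nondecreasing function $t\mapsto d^\top\omega(u_0+td)$, whose derivative is $d^\top\widehat Hd$.

By (B.9), $\nu(\mathcal G_x^c\cup\{\|\omega\|>x\})\le Ce^{-cx^2}V$. Divide by the total mass, apply Lemma B.2(a), and rescale $x$ by a constant.

For (C1), integrate the lower bound for the nearest orthant over $S_{E'}$. This gives $\mathbb P[\widehat E=E]\ge ce^{-Cr^2}$. The event $\mathcal G_x^c\cup\{\|\omega\|>x\}$ has unconditional probability at most $Ce^{-cx^2}$, and we conclude in the same way. ∎

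The last lemma requires no Gaussian approximation and remains valid when $r$ is of order $\sqrt n$. If the randomization is small, the score must cover half of its remaining distance during some short block of time. That is less likely than leaving the remaining distance to the randomization.

**Lemma B.4 (The randomization reveals the rarity).** *There is $c_2\in(0,1]$ with the following property. Let $u\in\mathcal O$, $b=u/\sqrt n$, $\|b\|\le2B$ and $s=\|u-u^*\|$. Put*

$$\mathcal A=\{\|\omega(u)\|\le c_2s,\ \widehat H(b)\succeq I_p/(2B)\}.$$

*Then $\mathbb E[F(u)\mathbf 1_{\mathcal A}]\le Ce^{-cs^2}\,\mathbb E[F(u)]$.*

*Proof.* We may assume that $s$ exceeds a large constant. Since $s\le3B\sqrt n$, so does $n$. Define

$$\bar\omega_i=\mathbb E[\omega(u)\mid\mathcal F_i],\qquad \bar H_i=\mathbb E[\widehat H(b)\mid\mathcal F_i],\qquad U_i=\|\bar\omega_i\|+\sqrt n\Big(\frac1{2B}-\lambda_{\min}(\bar H_i)\Big)_+.$$

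The gradient inequality in the proof of Lemma B.2, applied to $L$, gives $U_0\ge c_4s$ for a constant $c_4>0$. On $\mathcal A$ we have $U_n\le c_2s$.

Let $N\ge16B^2$ be a constant integer, chosen below, and put $t_k=\lfloor kn/N\rfloor$. Choose $c_2$ with $2^Nc_2<\min\{c_4,1/(24B^2)\}$. On $\mathcal A$, the inequality $U_{t_k}>2^{N-k}c_2s$ holds at $k=0$ and fails at $k=N$. So for some $k<N$,

$$U_{t_k}>2^{N-k}c_2s,\qquad U_{t_{k+1}}\le2^{N-k-1}c_2s\le\frac{\sqrt n}{8B}.$$

The last bound gives $\bar H_{t_{k+1}}\succeq3I_p/(8B)$. By Assumption 2, $\|\bar H_{t_{k+1}}-\bar H_{t_k}\|\le2B/N\le1/(8B)$. Therefore

$$\mathcal A\subset\bigcup_{k<N}\big(\mathcal B_k\cap\{U_{t_{k+1}}\le U_{t_k}/2\}\big),\qquad \mathcal B_k=\{U_{t_k}\ge c_2s,\ \bar H_{t_k}\succeq I_p/(4B)\}\in\mathcal F_{t_k}.$$

Since $|U_i-U_l|\le\|\bar\omega_i-\bar\omega_l\|+\sqrt n\|\bar H_i-\bar H_l\|$, inequality (B.1) gives

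$$\mathbb P[U_{t_{k+1}}\le U_{t_k}/2\mid\mathcal F_{t_k}]\le C\exp(-c_5NU_{t_k}^2). \tag{B.10}$$

Again by (B.1), with probability at least $1/2$ given $\mathcal F_{t_k}$, we have both $\|\omega(u)-\bar\omega_{t_k}\|\le C$ and $\|\widehat H(b)-\bar H_{t_k}\|\le1/(8B)$. Hence, on $\mathcal B_k$,

$$\mathbb E[F(u)\mid\mathcal F_{t_k}]\ge c\exp(-C_5U_{t_k}^2). \tag{B.11}$$

The constants $c_5$ and $C_5$ do not depend on $N$ or $c_2$. Choose $N$ so that $c_5N\ge C_5+1$. On $\mathcal B_k$, the right side of (B.10) is then at most $Ce^{-c_2^2s^2}\,\mathbb E[F(u)\mid\mathcal F_{t_k}]$. Taking expectations and summing over $k$ gives

$$\mathbb P(\mathcal A)\le CNe^{-c_2^2s^2}\,\mathbb E[F(u)].$$

Since $F(u)\le C$, the lemma follows. ∎
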